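\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}

\title{Detection thresholds for triadic closure in\\ sparse inhomogeneous random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network may be rich in triangles because friends of friends become friends, or because unobserved traits make some ties more likely than others. We study when a single sparse network can tell these apart. Our null is that edges are independent, with arbitrary probabilities whose root mean square at each vertex is at most a given $d/n$, where $\log^4n\le d\le n^{1/3}$. Under the alternative, edge probabilities are of order $d/n$, and a common neighbor raises them by a factor of about $1+\theta$, with $\theta\le1$. We give a test, built from triangles and squares, that is asymptotically valid over the whole null. It is consistent when $\theta\gg\sqrt r/d$, where $r\le d$ is the effective rank of the network before closure. Conversely, if $d\le n^{1/3-\varepsilon}$, closure of strength $o(1/d)$ is indistinguishable in total variation from a mixture of null models. For bounded $r$ the threshold is then exactly of order $1/d$, although triangles are in significant excess as soon as $\theta\gg d^{-3/2}$. For $2\le r\le \min(d,n/d^3)$, the rate $\sqrt r/d$ is minimax up to a factor $\log^6n$.
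\end{abstract}

\section{Introduction}

We quantify how much local clustering independent edges can account for. To this end we first build a test of edge independence that needs no structural model for the edge probabilities. We then show that weaker clustering can be reproduced by independent edges so faithfully that no statistic sees the difference.

Our starting point is the work of Maugis~\cite{maugis}, who asks whether the local structure of a network is compatible with an inhomogeneous random graph. His test compares rooted triangle and square counts with their distribution under a fitted blockmodel, and its power is illustrated against triadic closure. He concludes that inhomogeneous random graphs generate little local structure. Yet a rejection could mean that edges are dependent, or only that the edge probabilities have features too fine to be fitted. This is the old difficulty of separating triadic closure from homophily~\cite{goodreau}, in the case where the homophily is unobserved and arbitrary.

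Existing methods avoid the difficulty by restricting the null. They assume a homogeneous graph, a blockmodel or a related low-rank model~\cite{gaolafferty,lei,jinkeluo,jinketang}, degree effects and observed covariates~\cite{pelican}, or a prior over blockmodels~\cite{peixoto}; or they observe the network repeatedly~\cite{graham}. Signed triangles and squares are optimal for detecting many kinds of latent geometry~\cite{bubeck,huangli}, but there the geometry is the alternative, and here it is part of the null. Closest to our question are the bounds on expected triangle counts in~\cite{seshadhri,chanpuriya}. That of~\cite{chanpuriya} holds for all independent-edge models, and in our setting it can reveal only an excess of triangles by a constant factor. We know of no earlier detection threshold against a null of this generality.

We make two contributions. Both concern graphs on $n$ vertices with degrees of order $d$, where $\log^4n\le d\le n^{1/3}$, and a null that bounds only the root mean square of the edge probabilities at each vertex. The first contribution is a test. Once the outlying eigenvalues of the adjacency matrix are removed, independent edges cannot create many residual triangles without creating residual squares. Closure can. Comparing the two counts detects a relative excess of triangles $\theta\gg\sqrt r/d$, where $r$ is an effective rank that need not be known. The rate is $1/d$ on a blockmodel with boundedly many blocks, and is never worse than $d^{-1/2}$.

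The second contribution is a pair of lower bounds. For $d\le n^{1/3-\varepsilon}$, closure of strength $o(1/d)$ on any of our base graphs is asymptotically a mixture of independent-edge models. For $r\ge2$ and $rd^3\le n$, the factor $\sqrt r$ is necessary up to logarithms. The difficulty is that the two laws being compared may both be nearly singular with respect to the base graph, so that a second moment bound relative to that graph gives nothing. We instead choose priors for which the mixture likelihood is an explicit determinant. In the first bound this is a power of the Ihara zeta function of the observed graph.

\paragraph{Outline} Section~\ref{sec:model} defines the models and the statistics. Section~\ref{sec:theory} states the results, and Section~\ref{sec:method} draws their consequences for goodness-of-fit testing. Section~\ref{sec:disc} lists what remains open. All proofs are in the appendices.

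\section{Elicitation: independent edges and triadic closure}\label{sec:model}

All graphs are simple, with vertex set $[n]$, and limits are taken as $n\to\infty$. We fix a sequence $\rho=\rho_n$, set $d=n\rho$, and assume throughout that
\begin{equation}\label{range}
\log^4n\le d\le n^{1/3}.
\end{equation}
This range complements that of~\cite{maugis}, whose Normal limit for rooted triangles requires $d\gg n^{1/3}$. The school network analyzed there has $n=1117$ and average degree $10$, which is close to $n^{1/3}$.

\begin{Definition}[Null model]
For a symmetric matrix $P\in[0,1]^{n\times n}$ with zero diagonal, let $\PP_P$ be the law of the graph in which each pair $ij$ is an edge independently with probability $P_{ij}$. The null $\mathcal N$ is the set of all such $P$ with
\[
\frac1n\sum_jP_{ij}^2\le\rho^2\qquad\text{for every }i.
\]
\end{Definition}

The null contains $P_{ij}=\rho\kappa(x_i,x_j)$ for every kernel $0\le\kappa\le1$ and all latent positions $x_i$. A test that is valid over $\mathcal N$ is therefore valid for the model of~\cite{maugis}, even if the kernel changes with $n$. Some bound is unavoidable, since any graph has probability one when $P$ is its own adjacency matrix.

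\begin{Definition}[Triadic closure]\label{def:closure}
Let $\mathcal B$ be the set of $P\in\mathcal N$ with $\rho/8\le P_{ij}\le\rho/2$ for $i\ne j$, and write $w_{ij}=P_{ij}/(1-P_{ij})$. For $P\in\mathcal B$ and $0<\theta\le1$, draw $G_0\sim\PP_P$. An open wedge is a path $ikj$ in $G_0$ whose ends are not adjacent. Select each open wedge independently with odds $\theta w_{ij}$, and join the ends of every selected wedge. We write $\QQ_{P,\theta}$ for the law of the resulting graph.
\end{Definition}

Thus a common neighbor multiplies the chance of a tie by about $1+\theta$. The constants $1/8$ and $1/2$ are chosen for convenience. How hard closure is to detect depends on the complexity of the base $P$.

\begin{Definition}[Effective rank]
If $P$ has eigenvalues $\lambda_1,\dots,\lambda_n$, set
\[
r(P)=\sum_j\min\{1,\lambda_j^4/d^2\},\qquad \mathcal B(r)=\{P\in\mathcal B:r(P)\le r\}.
\]
\end{Definition}

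Every $P\in\mathcal N$ has $r(P)\le\sum_j\lambda_j^2/d\le d$, so $\mathcal B(d)=\mathcal B$. A kernel $\kappa\le1$ of rank $k$, such as a blockmodel with $k$ blocks, gives $r(P)\le k+1$. For large $n$, every $P\in\mathcal B$ has $r(P)\ge1$.

\begin{Definition}[Residual triangles and squares]
For a symmetric matrix $Y$, set
\[
C_3(Y)=\sum Y_{ij}Y_{jk}Y_{ki},\qquad C_4(Y)=\sum Y_{ij}Y_{jk}Y_{kl}Y_{li},
\]
where the sums run over distinct indices. Given a graph with adjacency matrix $A$, let $\hat k$ be the number of eigenvalues of $A$ of modulus above $8\sqrt d$. Let $\hat Y$ be the matrix obtained from $A$ by setting these eigenvalues to zero. Our statistic is
\begin{equation}\label{stat}
Z=\frac{C_3(\hat Y)}{d\,\sqrt{\max\{C_4(\hat Y),0\}+(\hat k+1)d^2}}.
\end{equation}
\end{Definition}

The matrix $A-\hat Y$ is a spectral threshold estimate of $P$, as in~\cite{chatterjee}. The counts $C_3$ and $C_4$ are signed polygons, as in~\cite{bubeck,jinkeluo,jinketang}. The new feature of~\eqref{stat} is the use of the squares to bound the bias of the triangles.

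\section{Theory: the detection threshold}\label{sec:theory}

\subsection{A test of edge independence}

Let $U$ be the part of $P$ whose eigenvalues are too small to be estimated. It shifts the residual triangle count by about $\tr U^3$, which may be far larger than the standard deviation $d^{3/2}$ of that count. However,
\[
(\tr U^3)^2\le\tr U^2\,\tr U^4\le d^2\tr U^4,
\]
and the residual squares estimate $\tr U^4$ even though $U$ itself is out of reach. Closure adds triangles but very few squares, and so breaks this inequality. This leads to the following result, proved in Appendix~\ref{app:test}.

\begin{Theorem}[Validity and power]\label{thm:test}
Assume~\eqref{range}.
\begin{enumerate}[label=(\roman*)]
\item There is an absolute constant $C$ such that, uniformly in $K\ge1$,
\[
\sup_{P\in\mathcal N}\PP_P(Z>K)\le CK^{-4}+o(1).
\]
\item For any sequences $P\in\mathcal B$ and $\theta\le1$ such that $\theta d/\sqrt{r(P)}\to\infty$, we have $Z\to\infty$ in $\QQ_{P,\theta}$-probability.
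\end{enumerate}
\end{Theorem}

\subsection{Independent edges that imitate closure}

We now show that the rate $1/d$ cannot be improved on any base. Give each vertex a Gaussian vector $x_i\in\mathbb R^D$, and multiply the odds of each edge by a Gaussian kernel in which every coordinate has a small weight $\lambda$. With a suitable joint law for the $x_i$, integrating them out multiplies the probability of a typical graph $G$ by a constant times
\[
\zeta_G(\lambda)^{D/2}=\exp\big(D\lambda^3\,\#\{\text{triangles}\}+D\lambda^4\,\#\{\text{squares}\}+\cdots\big),
\]
where $\zeta_G$ is the Ihara zeta function. Staying in $\mathcal N$ requires $D\lambda^2$ to be small. The terms after the first are invisible when $\lambda d$ is also small. Both conditions can be met for any triangle coefficient $D\lambda^3=o(1/d)$. The proof is in Appendices~\ref{app:tilt} and~\ref{app:zeta}.

\begin{Theorem}[Imitation of weak closure]\label{thm:zeta}
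Fix $\varepsilon>0$. Assume~\eqref{range}, $d\le n^{1/3-\varepsilon}$ and $\theta d\to0$. Then for any sequence $P\in\mathcal B$ there are probability measures $\pi$ on $\mathcal N$ such that
\[
\TV\Big(\QQ_{P,\theta},\int\PP_{P'}\,\pi(dP')\Big)\to0.
\]
\end{Theorem}

Related phenomena are known. Eldan and Gross~\cite{eldangross} approximate exponential random graphs by mixtures of blockmodels in Hamming distance, which does not rule out tests. Ch\'etelat and Wells~\cite{chetelat} show that the first correction to the Gaussian approximation of a Wishart matrix is cubic. Bresler and Jiang~\cite{bresler} study graphs with planted triangles, which we use as an intermediate model. The link between Gaussian integrals and zeta functions of graphs appears in work on belief propagation~\cite{johnson,watanabe}.

\subsection{The price of a complex base}

If the base has many eigenvalues just below the noise level, it has residual squares of its own. The null can then give up those squares in exchange for triangles. We make this precise by building two priors whose spectra have equal power sums of every order from $4$ to $\log n$, and different power sums of order $3$. This follows the moment matching method of~\cite{lepski,cailow}. The proof is in Appendix~\ref{app:rank}.

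\begin{Theorem}[Dependence on the effective rank]\label{thm:rank}
Assume~\eqref{range}, $2\le r\le d$ and $rd^3\le n$, and set $\theta=\sqrt r/(d\log^6n)$. Then, for large $n$, there are probability measures $\pi_0$ on $\mathcal B$ and $\pi_1$ on $\mathcal B(r)$ such that
\[
\TV\Big(\int\PP_P\,\pi_0(dP),\int\QQ_{P,\theta}\,\pi_1(dP)\Big)\to0.
\]
\end{Theorem}

To combine the three theorems, define the minimax risk over tests $\psi$ by
\[
\mathcal R(\theta,r)=\inf_\psi\Big\{\sup_{P\in\mathcal N}\PP_P(\psi=1)+\sup_{P\in\mathcal B(r),\ \theta\le\theta'\le1}\QQ_{P,\theta'}(\psi=0)\Big\}.
\]

\begin{Corollary}\label{cor:risk}
Assume~\eqref{range} and $2\le r\le d$. If $\theta d/\sqrt r\to\infty$, then $\mathcal R(\theta,r)\to0$. On the other hand, $\mathcal R(\theta,r)\to1$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $d\le n^{1/3-\varepsilon}$ for a fixed $\varepsilon>0$, and $\theta d\to0$;
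\item $rd^3\le n$ and $\theta\le\sqrt r/(d\log^6n)$.
\end{enumerate}
\end{Corollary}

For the first claim, reject when $Z>K$, with $K\to\infty$ slowly. For the others, use that the risk is at least one minus the total variation distance between any mixture of nulls and any mixture of alternatives.

\begin{Remark}
If $d\le n^{1/4}$, the condition $rd^3\le n$ holds for every $r\le d$. The threshold is then known, up to logarithms, over the whole range of bases. It moves from $1/d$ for a fixed blockmodel to $d^{-1/2}$ for an arbitrary $P\in\mathcal B$.
\end{Remark}

\section{Methodology: goodness-of-fit without a kernel model}\label{sec:method}

\subsection{Computing the test}
The statistic $Z$ requires one eigendecomposition and the matrix formulas~\eqref{formulas}. It uses no sample splitting and no choice of a number of blocks. Its only input besides the graph is $d$, which states how uneven the edge probabilities are allowed to be. Since $d$ bounds a root mean square, it is at least the largest expected degree, and it is best treated as a sensitivity parameter. Theorem~\ref{thm:test} gives the order of the critical value. We have not computed its constant.

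\subsection{Interpreting a rejection}
Suppose that $P\in\mathcal B$ is known. The number of triangles has variance $O(d^3)$ under $\PP_P$, and closure adds at least a constant times $\theta d^3$ triangles, by~\eqref{newedges}. Counting triangles therefore detects any $\theta\gg d^{-3/2}$.

Now let $d\le n^{1/3-\varepsilon}$ and $d^{-3/2}\ll\theta\ll1/d$. By Theorem~\ref{thm:zeta}, every test with power tending to one against this closure also rejects some sequence of models in $\mathcal N$ with probability tending to one. An excess of $o(\sqrt d)$ standard deviations in the triangle count can thus refute a fitted blockmodel, but it does not refute the independence of the edges.

\section{Discussion}\label{sec:disc}

Our results put a scale on the observation of~\cite{maugis} that inhomogeneous random graphs have little local structure. Take $\log^4n\le d\le n^{1/3-\varepsilon}$ and a base of bounded effective rank, which has of order $d^3$ triangles. Independent edges can imitate the closure of $o(d^2)$ wedges, and cannot imitate the closure of many more than $d^2$. The two shapes chosen on empirical grounds in~\cite{maugis}, the triangle and the square, suffice to reach this boundary.

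Several questions remain. Our lower bounds use priors on arbitrary matrices, or equivalently on kernels evaluated at deterministic positions. We do not prove them for the smaller null in which positions are i.i.d. The matrices in Theorem~\ref{thm:zeta} are bounded by $\rho$ in root mean square, whereas those in Theorem~\ref{thm:rank} are bounded entrywise. We have not determined the correct logarithmic factor in Theorem~\ref{thm:rank}, nor the threshold when $rd^3>n$, where overlaps between triangles may carry further information.

\appendix

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

In all the appendices, $c$ and $C$ are positive constants that may change from line to line. They are absolute, except that in Appendix~\ref{app:zeta} they may depend on $\varepsilon$. An event holds \emph{with high probability} (whp) if its probability tends to one uniformly over the models under discussion. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $|M|$ for the entrywise modulus of $M$.

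We use the following result~\cite[Corollary~3.12 and Remark~3.13]{bandeira}. Let $W$ be symmetric, with independent centered entries above the diagonal, zero diagonal, $|W_{ij}|\le1$ and $\sum_j\var W_{ij}\le d$. Then $\PP(\|W\|>3\sqrt d+t)\le ne^{-ct^2}$ for $t\ge0$. Matrices in $\mathcal N$ have row sums at most $d$. So by~\eqref{range} and Chernoff's bound, under any null model,
\begin{equation}\label{norm}
\|A-\E A\|\le3.5\sqrt d\quad\text{and all degrees are at most }1.5d,\quad\text{whp}.
\end{equation}

\begin{Lemma}[Stability]\label{lem:stable}
If $Y,Y'$ are symmetric, $\|Y\|,\|Y'\|\le\tau$, and $Y-Y'$ has rank at most $k$, then $|C_\ell(Y)-C_\ell(Y')|\le Ck\tau^\ell$ for $\ell=3,4$.
\end{Lemma}

\begin{proof}
Deleting the diagonal does not change $C_\ell$, and at most doubles any Schatten norm. So we may assume that the diagonals vanish, that $\|Y\|,\|Y'\|\le2\tau$, and that $\|Y-Y'\|_*\le4k\tau$. For matrices with zero diagonal,
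\begin{equation}\label{formulas}
C_3(Y)=\tr Y^3,\qquad C_4(Y)=\tr Y^4-2\sum_i(Y^2)_{ii}^2+\sum_{i,j}Y_{ij}^4.
\end{equation}
The gradients of the right-hand sides are $3Y^2$ and $4Y^3-4(Y\Delta+\Delta Y)+4Y\circ Y\circ Y$, where $\Delta$ is the diagonal of $Y^2$ and $\circ$ is the entrywise product. As $\|M\circ M'\|\le\|M\|\|M'\|$, they have operator norm at most $C\tau^{\ell-1}$ on the segment from $Y$ to $Y'$. The claim follows from the duality of the operator and nuclear norms.
\end{proof}

For $P\in\mathcal N$ write $P=R+U$, where $R$ is the part of the spectral decomposition of $P$ with eigenvalues of modulus above $12\sqrt d$. The rows of $R$ and $U$ are orthogonal projections of those of $P$. Hence each $M\in\{P,|R|,|U|\}$ satisfies
\begin{equation}\label{rows}
\sum_jM_{ij}^2\le\frac{d^2}n,\qquad\sum_jM_{ij}\le d,\qquad(M^2)_{ij}\le\frac{d^2}n,\qquad(M^3)_{ij}\le\frac{d^3}n.
\end{equation}

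\begin{Lemma}[Moments]\label{lem:moments}
Let $P\in\mathcal N$ and $A\sim\PP_P$. For $\ell=3,4$, the count $C_\ell(A-R)$ has mean $C_\ell(U)$ and variance at most $Cd^\ell$. Moreover,
\[
C_3(U)^2\le d^2\big(C_4(U)+d^2\big),\qquad C_4(U)\le Cr(P)d^2.
\]
\end{Lemma}

\begin{proof}
The formula for the mean follows from independence. Write $A-R=W+U$ with $W=A-P$, and set $V=|U|$. Products of entries of $W$ over different sets of pairs are orthogonal, and $\E W_{ij}^2\le P_{ij}$. We group the terms according to which sides of the polygon carry $W$. For the triangle this gives
\begin{align*}
\var C_3(A-R)&\le C\Big(\tr P^3+\sum_{i,j}(P^2)_{ij}V_{ij}^2+\sum_{i,j}P_{ij}(V^2)_{ij}^2\Big)\\
&\le C\Big(d^3+\frac{d^4}n+\frac{d^5}n\Big).
\end{align*}
For the square, $W$ sits on four, three, two adjacent, two opposite, or one of the sides. In this order,
\begin{align*}
\var C_4(A-R)&\le C\Big(\tr P^4+\sum_{i,j}(P^3)_{ij}V_{ij}^2+\sum_{i,j}(P^2)_{ij}(V^2)_{ij}^2\\
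&\qquad+\sum_{i,j,k,l}P_{ij}P_{kl}V_{jk}^2V_{li}^2+\sum_{i,j}P_{ij}(V^3)_{ij}^2\Big)\\
&\le C\Big(d^4+\frac{d^5}n+\frac{d^6}n+\frac{d^5}n+\frac{d^7}n\Big).
\end{align*}
We used~\eqref{rows} and $\tr P^\ell\le\|P\|_F^\ell\le d^\ell$. Both variance bounds follow, since $d^3\le n$.

Next, set $T_{ij}=\sum_{k\ne i,j}U_{ik}U_{kj}$. Then $C_3(U)=\sum_{i\ne j}U_{ij}T_{ij}$, and
\[
\sum_{i\ne j}T_{ij}^2\le C_4(U)+\sum_k\Big(\sum_iU_{ik}^2\Big)^2\le C_4(U)+\frac{d^4}n.
\]
The Cauchy--Schwarz inequality gives the bound on $C_3(U)$. Finally, let $U'$ be $U$ with its diagonal deleted. By~\eqref{formulas}, $C_4(U)\le\tr U'^4\le16\tr U^4\le Cr(P)d^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $A$ be any adjacency matrix with $\|A-P\|\le4\sqrt d$, and set $Y=A-R$. Weyl's inequality gives $\operatorname{rank}R\le\hat k\le r(P)\le d$. The matrices $Y$ and $\hat Y$ have norm at most $16\sqrt d$, and their difference has rank at most $2\hat k$. By Lemma~\ref{lem:stable},
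\begin{equation}\label{transfer}
|C_3(\hat Y)-C_3(Y)|\le C\hat kd^{3/2}\le C\hat k^{1/2}d^2,\qquad|C_4(\hat Y)-C_4(Y)|\le C\hat kd^2.
\end{equation}

\paragraph{Validity:}
Let $t\ge1$. By~\eqref{norm} and Chebyshev's inequality, with probability at least $1-Ct^{-2}-o(1)$ we have~\eqref{transfer}, $|C_3(Y)-C_3(U)|\le d^2$ and $|C_4(Y)-C_4(U)|\le td^2$. Lemma~\ref{lem:moments} then gives
\[
|C_3(\hat Y)|\le d\sqrt{\max\{C_4(\hat Y),0\}+C(\hat k+t)d^2}+C(\hat k+1)^{1/2}d^2.
\]
So $|Z|\le C\sqrt t$, which proves (i).

\paragraph{The new edges:}
Under $\QQ_{P,\theta}$, write $A=A_0+B$, where $A_0$ is the adjacency matrix of $G_0$. Whp all degrees of $G_0$ lie in $[d/16,d]$. Given such a $G_0$, the expected number of new edges at a vertex is at most $\theta\rho d^2\le1$. So whp no vertex has more than $\log n$ new edges. Then $\|B\|\le\log n$ and $\|A-P\|\le4\sqrt d$, and~\eqref{transfer} applies.

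Such a $G_0$ has at least $cnd^2$ paths of length two. Its number of triangles and squares is $O_p(d^4)=o_p(nd^2)$. Hence whp at least $cnd^2$ pairs are at distance exactly two. They are joined independently, each with probability at least $c\theta\rho$. So whenever $\theta d^3\to\infty$,
\begin{equation}\label{newedges}
C_3(A)-C_3(A_0)\ge6\,\#\{\text{new edges}\}\ge c\theta d^3\quad\text{whp}.
\end{equation}

We also need an upper bound. Let $F$ be a triangle-free set of at most four pairs, with $ij\in F$. We claim that
\begin{equation}\label{witness}
\PP(F\subset G,\ B_{ij}=1)\le C\theta\,n\rho^2\,\rho^{|F|}.
\end{equation}
Split $F$ into old edges $F_0$ and new edges $F_1\ni ij$, and choose the center of a selected wedge for each new edge. Suppose these wedges use $h$ distinct edges outside $F_0$, and $v$ distinct centers outside the vertex set of $F$. The configuration has probability at most $\rho^{|F_0|+h}(\theta\rho)^{|F_1|}$, and there are at most $Cn^v$ such configurations. If $v\ge1$, then $h\ge2v$, and $n^v\rho^h\le n\rho^2$. If $v=0$, then $h\ge1$ because $F$ is triangle-free, and $\rho^h\le n\rho^2$. This proves~\eqref{witness}.

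\paragraph{Power:}
Set $Y_0=A_0-R$ and $M=A+|R|$, so that $|Y|,|Y_0|\le M$ entrywise. With sums over distinct indices,
\begin{align*}
C_3(Y)-C_3(Y_0)&\ge C_3(A)-C_3(A_0)-C\sum B_{ij}|R_{jk}|M_{ki},\\
|C_4(Y)-C_4(Y_0)|&\le4\sum B_{ij}M_{jk}M_{kl}M_{li}.
\end{align*}
The matrix $\rho\one\one^\top+|R|$ has row sums at most $2d$. By~\eqref{witness}, the first sum therefore has mean at most $C\theta n\rho^3\cdot nd^2=o(\theta d^3)$. The second has mean at most $C\theta n\rho^3\cdot nd^3\le C\theta d^3$.

With $r=r(P)$, Lemma~\ref{lem:moments} gives $C_3(Y_0)=O_p(\sqrt r\,d^2)$ and $C_4(Y_0)=O_p(rd^2)$. Combining these bounds with~\eqref{transfer} and~\eqref{newedges}, the numerator of $Z$ is whp at least $c\theta d^3$. The denominator is $O_p\big(d\sqrt{rd^2+\theta d^3}\big)$. Their ratio diverges, because $\theta d/\sqrt r$ and $\sqrt{\theta d}$ both do.
\end{proof}

\section{Closure as an exponential tilt}\label{app:tilt}

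Let $X_j(G)$ be the number of cycles of length $j$ in $G$. Let $X_\diamond(G)$ be the number of pairs of triangles that share an edge. Throughout this appendix,
\begin{equation}\label{weak}
P\in\mathcal B,\qquad\theta\le1,\qquad\theta^2d^5/n\to0,
\end{equation}
and from now on $\vartheta=\log(1+3\theta)$.

We use an intermediate model. Draw $G'\sim\PP_P$. Independently, plant a triangle on each triple $ijk$ with odds $3\theta P_{ij}P_{jk}P_{ki}$. Let $\widetilde\QQ=\widetilde\QQ_{P,\theta}$ be the law of the union $G$. Thus $G$ is a function of independent Bernoulli variables, one for each pair and one for each triple.

The expected number of planted triangles at a vertex is at most $C$, so whp each vertex lies in at most $\log n$ of them. In particular, whp all degrees of $G$ are at most $2d$. Also, for any graph $F$ on $[n]$ of maximum degree at most $\Delta$,
\begin{equation}\label{contain}
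\widetilde\QQ(F\subset G)\le(C_\Delta\rho)^{e(F)}.
\end{equation}
To see this, assign each edge of $F$ to a variable that supplies it, and group together the edges assigned to the same variable. There are at most $C_\Delta^{e(F)}$ groupings. After summing over its variable, a group of $s\le3$ edges contributes at most $C\rho^s$, because $n\rho^3\le\rho$.

\begin{Lemma}[Planting]\label{lem:plant}
Under~\eqref{weak}, $\TV(\QQ_{P,\theta},\widetilde\QQ)\to0$. Moreover there is $q>0$, not depending on $G$, such that
\[
1-9\theta^2X_\diamond(G)\le\frac{\widetilde\QQ(G)}{q\,\PP_P(G)e^{\vartheta X_3(G)}}\le1\qquad\text{for every }G.
\]
\end{Lemma}

\begin{proof}
Let $q$ be the probability that nothing is planted, and let $S$ be a set of triangles of $G$. The probability that the planted set is $S$ and the union is $G$ equals
\[
q\,\PP_P(G)(3\theta)^{|S|}\prod_{t\in S}\prod_{e\in t}P_e\Big/\prod_{e\in\cup S}P_e.
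\]
This is at most $q\PP_P(G)(3\theta)^{|S|}$, with equality when the triangles of $S$ are edge-disjoint. The sum of $(3\theta)^{|S|}$ over all $S$ is $e^{\vartheta X_3(G)}$. The sets containing two given triangles make up a fraction at most $9\theta^2$ of this sum. This proves the second claim.

For the first claim, mark one uniformly chosen edge in each planted triangle. In the closure model, regard each selected wedge as a triangle whose new edge is marked. Both models now produce a graph $G$ and a set $S$ of marked triangles. In both, the expected number of pairs in $S$ that share an edge is at most $C\theta^2n^4\rho^5\to0$.

For edge-disjoint $S$, let $G_0$ be $G$ with the marked edges removed. The probability of $(G,S)$ is $q\PP_P(G)\theta^{|S|}$ in the planted model. In the closure model it is
\[
\PP_P(G)\,\theta^{|S|}e^{-\Phi(G_0)},\qquad\Phi(G_0)=\sum_{\text{open wedges }ikj\text{ of }G_0}\log(1+\theta w_{ij}).
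\]
Changing the status of a pair $ij$ changes $\Phi$ by at most $C\theta\rho$ times the sum of the degrees of $i$ and $j$. By the Efron--Stein inequality, the variance of $\Phi$ under $\PP_P$ is at most $Cn^2\rho(\theta\rho d)^2=C\theta^2d^5/n$. Call its mean $\phi$.

Then $\Phi(G_0)=\phi+o_p(1)$ in the closure model. The same holds in the planted model. Indeed, there $G_0$ and $G'$ are subgraphs of $G$ that differ in at most $3|S|=O_p(\theta d^3)$ edges, so $\Phi(G_0)-\Phi(G')=O_p(\theta^2d^5/n)$.

The two laws of $(G,S)$ thus have ratio $qe^\phi(1+o(1))$ on a set that has probability $1-o(1)$ under both. This forces $qe^\phi\to1$, and the claim follows.
\end{proof}

\begin{Lemma}[Tilting]\label{lem:tilt}
Assume~\eqref{weak}. Let $\mathcal G$ be a set of graphs with $\widetilde\QQ(\mathcal G)\to1$ and $\sup_{\mathcal G}\theta^2X_\diamond\to0$. Suppose that $\Psi:\mathcal G\to\mathbb R$ has an extension $\widetilde\Psi$ to all graphs such that, under $\widetilde\QQ$,
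\begin{equation}\label{expmom}
\E\exp\{2(\widetilde\Psi-\E\widetilde\Psi)\}\to1.
\end{equation}
Then the law on $\mathcal G$ proportional to $\PP_P(G)e^{\vartheta X_3(G)+\Psi(G)}$ is within $o(1)$ of $\QQ_{P,\theta}$ in total variation.
\end{Lemma}

\begin{proof}
Set $\xi=\widetilde\Psi-\E\widetilde\Psi$. By Jensen's inequality, $\E(e^\xi-1)^2\le\E e^{2\xi}-1\to0$. By Lemma~\ref{lem:plant}, the law in question has density proportional to $(1+o(1))e^\xi1_{\mathcal G}$ with respect to $\widetilde\QQ$. This function tends to $1$ in $L^1(\widetilde\QQ)$. Apply Lemma~\ref{lem:plant} once more.
\end{proof}

The next lemma lets us specify a prior implicitly, through a joint law whose two conditional laws are simple.

\begin{Lemma}[Mixtures]\label{lem:mix}
Let $(G,x)$ be a random pair, and let $\mathcal X$ be a set with $\PP(x\in\mathcal X\mid G)\ge1-\delta$ almost surely, where $\delta<1$. Suppose that for each $x\in\mathcal X$ the conditional law of $G$ is within $\delta$ of a law $\mathbb M_x$ in total variation. Then the law of $G$ is within $2\delta$ of a mixture of the $\mathbb M_x$, $x\in\mathcal X$.
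\end{Lemma}

\begin{proof}
Conditioning on $x\in\mathcal X$ changes the joint law by at most $\delta$. Replacing the conditional law of $G$ by $\mathbb M_x$ then changes it by at most $\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:zeta}}\label{app:zeta}

The hypotheses imply~\eqref{weak}. Set $\eta=\sqrt{\vartheta d}\to0$, $D=\lceil d^2/\eta\rceil$ and $\lambda=(\vartheta/D)^{1/3}$. Then
\[
D\lambda^3=\vartheta,\qquad D\lambda^2\sim\eta,\qquad\lambda d\sim\eta.
\]

\paragraph{Typical graphs:}
Let $\mathcal G$ be the set of graphs such that:
\begin{enumerate}[label=(\alph*)]
\item all degrees are at most $2d$, and $\theta^2X_\diamond\le n^{-\varepsilon}$;
\item any two vertices, equal or not, are joined by at most $C_0$ non-backtracking walks of length three;
\item $X_j\le(C_0d)^j/\eta$ for every $j\ge3$.
\end{enumerate}
This set is closed under deleting edges. We claim that, for $C_0$ large enough, $G\in\mathcal G$ whp under $\widetilde\QQ$, and also under every $\PP_{P'}$ with
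\begin{equation}\label{mild}
P'\in\mathcal N,\qquad\max_{i,j}P'_{ij}\le\rho\,e^{2\sqrt{\log n}}.
\end{equation}

In both models, a given graph $F$ of bounded size is present with probability at most $\rho^{e(F)}n^{o(1)}$. So $\theta^2\E X_\diamond\le n^{-3\varepsilon+o(1)}$, which with the degree bounds above gives (a).

Next, $n\rho^2\le n^{-1/3}$ and $n^2\rho^3\le n^{-3\varepsilon}$. Hence for a large constant $s$, whp no two distinct vertices have $s$ common neighbors, and no two vertices are joined by $s$ non-backtracking walks of length three with disjoint interiors. Every such walk meets the interior of a maximal disjoint family. Once one interior vertex of the walk is fixed, the other has fewer than $s$ possible values. This gives (b) with $C_0\ge4s^2$.

Finally, $\E X_j\le(Cd)^j$, by~\eqref{contain} in one model and by $\tr P'^j\le d^j$ in the other. Markov's inequality and a sum over $j$ give (c).

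\paragraph{The joint law:}
For $y,y'\in\mathbb R^D$, consider the Mehler kernel
\[
K(y,y')=(1-\lambda^2)^{-D/2}\exp\Big(\frac{2\lambda\,y\cdot y'-\lambda^2(|y|^2+|y'|^2)}{2(1-\lambda^2)}\Big).
\]
Let $\gamma$ be the standard Gaussian law of $x=(x_1,\dots,x_n)\in(\mathbb R^D)^n$. Give $(G,x)$ the law proportional to
\[
1_{\mathcal G}(G)\,\PP_P(G)\prod_{ij\in G}K(x_i,x_j)\,\gamma(dx).
\]
Given $x$, the graph has law $\PP_{P^x}$ conditioned on $\mathcal G$, where $P^x_{ij}$ has odds $w_{ij}K(x_i,x_j)$.

Given $G\in\mathcal G$, with adjacency matrix $A$ and diagonal degree matrix $\Delta$, set
\[
H=I+\frac{\lambda^2\Delta-\lambda A}{1-\lambda^2},\qquad\Sigma=H^{-1}.
\]
The entries of $H-I$ are $O(\lambda)$, and its absolute row sums are $O(\lambda d)=o(1)$. By the Neumann series, $\|\Sigma-I\|=o(1)$, and all entries of $\Sigma-I$ are $O(\lambda)$. Given $G$, the $D$ columns of the $n\times D$ matrix $x$ are independent with law $\mathrm{Normal}(0,\Sigma)$.

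\paragraph{The marginal is nearly a mixture of nulls:}
Let $\mathcal X$ be the set of $x$ for which $P^x$ satisfies~\eqref{mild}. Fix $G\in\mathcal G$ and a vertex $i$. We have $|x_i|^2\le2D$ except with probability $e^{-cD}=o(1/n)$. Condition on such an $x_i$, and set $v_j=\lambda\,x_i\cdot x_j/(1-\lambda^2)$ for $j\ne i$.

The vector $v$ is Gaussian. Its means are $O(\lambda|x_i|^2|\Sigma_{ij}|)=O(\eta)$, and its covariance is at most $\sigma^2I$ with $\sigma^2=C\eta$. Writing $\xi=v-\E v$, we have
\[
K(x_i,x_j)\le e^{\xi_j+C\eta}.
\]
Gaussian tails give $\max_j\xi_j\le\sqrt{\log n}$ with probability $1-o(1/n)$. Next, the function
\[
\xi\mapsto\max\Big\{\frac1{n-1}\sum_{j\ne i}e^{2\xi_j}-e^{2\sigma^2},\,0\Big\}^4
\]
is convex. Its mean can therefore only increase if we add an independent centered Gaussian vector that brings the covariance up to $\sigma^2I$. For independent coordinates, the mean is $O(n^{-2})$. Hence $n^{-1}\sum_{j\ne i}K(x_i,x_j)^2\le2$ with probability $1-O(n^{-2})$.

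Now $P^x_{ij}\le w_{ij}K(x_i,x_j)$ and $w_{ij}\le(1+o(1))\rho/2$. A union bound over $i$ gives $\PP(x\in\mathcal X\mid G)=1-o(1)$, uniformly on $\mathcal G$. For $x\in\mathcal X$ we showed that $\PP_{P^x}(\mathcal G)=1-o(1)$. By Lemma~\ref{lem:mix}, the law of $G$ is within $o(1)$ of a mixture of null models.

\paragraph{Integrating out the positions:}
Let $N_\ell$ be the number of closed walks $v_0,\dots,v_\ell=v_0$ in $G$ with $v_{t+1}\ne v_{t-1}$ for all $t$ modulo $\ell$. Then $N_1=N_2=0$ and $N_3=6X_3$. The Ihara--Bass formula~\cite{bass} states that, when $\lambda$ times the maximum degree is less than one,
\[
\zeta_G(\lambda):=\exp\Big(\sum_{\ell\ge1}\frac{N_\ell\lambda^\ell}\ell\Big)=\frac{(1-\lambda^2)^{n-e(G)}}{\det\big(I-\lambda A+\lambda^2(\Delta-I)\big)}.
\]
The matrix in the denominator is $(1-\lambda^2)H$. So for $G\in\mathcal G$,
\[
\int\prod_{ij\in G}K(x_i,x_j)\,\gamma(dx)=\big((1-\lambda^2)^{e(G)}\det H\big)^{-D/2}=\zeta_G(\lambda)^{D/2}.
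\]
The law of $G$ is therefore proportional to $1_{\mathcal G}\PP_Pe^{\vartheta X_3+\Psi}$, where
\[
\Psi=\frac D2\sum_{\ell\ge4}\frac{N_\ell\lambda^\ell}\ell.
\]
By Lemma~\ref{lem:tilt}, it remains to verify~\eqref{expmom}.

\paragraph{Longer cycles are negligible:}
For $G\in\mathcal G$ and $e\in G$, let $\partial_e=\Psi(G)-\Psi(G-e)$, the total weight of the walks that use $e$. At most $2\ell(2d)^{\ell-4}C_0$ walks of length $\ell$ use $e$. Indeed, we may choose the position and direction of $e$, then $\ell-4$ further steps, and close the walk using (b). Hence $\partial_e\le CD\lambda^4$.

Every walk counted by $N_\ell$ contains a cycle as a consecutive segment. By (c),
\[
N_\ell\le\sum_{j=3}^\ell\ell\cdot2jX_j\,(2d)^{\ell-j}\le(Cd)^\ell/\eta.
\]
A walk of length $\ell$ uses at most $\ell$ edges, so $\sum_e\partial_e\le CD\lambda^4d^4/\eta$. Therefore
\begin{equation}\label{selfbound}
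\sum_{e\in G}\partial_e^2\le C(D\lambda^4d^2)^2/\eta\le C\eta^5.
\end{equation}

For an arbitrary graph, set $\widetilde\Psi(G)=\max\{\Psi(G_*):G_*\subset G,\ G_*\in\mathcal G\}$. This function is increasing and extends $\Psi$. Regard it as a function of the Bernoulli variables of the planted model. Switching off one variable deletes at most three edges, and the sets deleted by different variables are disjoint. Delete these edges from a maximizer $G_*$, which then stays in $\mathcal G$. The decrease in $\widetilde\Psi$ is at most the sum of their $\partial_e$, computed in $G_*$. By~\eqref{selfbound}, the squared decreases sum to at most $C\eta^5$.

We now apply~\cite[Theorem~6.7 and its proof]{blm}. It says that if $f$ is a function of independent variables, $f_i$ is its infimum over the $i$th variable, and $\sum_i(f-f_i)^2\le v$ always, then $\log\E e^{t(f-\E f)}\le t^2v/2$ for $t>0$. This gives~\eqref{expmom} and completes the proof.\qed

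\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

Here $\theta^2d^5/n\le\log^{-12}n$, so the last condition of~\eqref{weak} holds. Set
\[
L=\lceil\log n\rceil,\qquad a=\frac1{L\sqrt d},\qquad D=\lceil L^{-6}\vartheta^{-2}\rceil,\qquad\lambda=(\vartheta/D)^{1/3}.
\]
Then $D\le CL^6d^2=o(n)$ and $\lambda/a\to0$, and
\[
D\lambda^2\sim L^{-2},\qquad D\lambda^3=\vartheta,\qquad D(\lambda/a)^4\le Cr/L^6.
\]

\subsection{Two spectra}

Let $T_m$ be the Chebyshev polynomials. The following lemma is a form of the classical construction of quadrature rules on the circle from para-orthogonal polynomials~\cite{jones}.

\begin{Lemma}\label{lem:design}
Let $b_1,\dots,b_L$ be real, and set $\beta=\sum_m|b_m|/m$. There are multisets $S,S'\subset[-1,1]$ of the same size, at most $CL(1+\beta)$, such that $\sum_ST_m-\sum_{S'}T_m=b_m$ for $1\le m\le L$.
\end{Lemma}

\begin{proof}
By dividing $(b_m)$ into at most $2\beta+1$ equal parts and taking unions, we may assume $\beta\le1/2$. Let $h$ be the Taylor polynomial of degree $L$ of $\exp(-\sum_mb_mz^m/m)$. On the closed unit disc, $|h-1|\le e^{1/2}-1<1$.

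Set $h^*(z)=z^{2L+1}h(1/z)$. The ratio $h^*/h$ is analytic on the disc, vanishes at $0$, and has modulus one on the circle. So $h+h^*$ has no zero inside the circle. Being palindromic, it has none outside either. Thus $h+h^*=\prod_{j=1}^{2L+1}(1-\omega_jz)$ with $|\omega_j|=1$.

Since $z^{L+1}$ divides $h^*$, comparing logarithms gives $\sum_j\omega_j^m=b_m$ for $m\le L$. Take $S=\{\operatorname{Re}\omega_j\}$, and let $S'$ be the multiset obtained in the same way from $b=0$.
\end{proof}

Consider the linear functional
\[
f\mapsto D\Big(f(\lambda/a)-\sum_{j=0}^3f^{(j)}(0)\frac{(\lambda/a)^j}{j!}\Big),
\]
and let $b_m$ be its value at $T_m$. Since $|T_m^{(4)}|\le Cm^4$ on $[-1/2,1/2]$, we have $\beta\le Cr/L^2$. Take $S,S'$ from Lemma~\ref{lem:design}. They represent this functional on all polynomials of degree at most $L$.

Set $\Lambda_1=aS$, and let $\Lambda_0$ consist of $aS'$ together with $D$ copies of $\lambda$. Write $m_\ell(\Lambda)=\sum_{s\in\Lambda}s^\ell$; here and below, multiplicities are counted. Then
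\begin{equation}\label{match}
m_\ell(\Lambda_0)-m_\ell(\Lambda_1)=\begin{cases}D\lambda^\ell&\text{if }1\le\ell\le3,\\0&\text{if }4\le\ell\le L.\end{cases}
\end{equation}
The union $\Lambda=\Lambda_0\cup\Lambda_1$ lies in $[-a,a]$ and has at most $n$ elements. As $|S|\le C(L+r/L)$,
\begin{equation}\label{size}
m_2(\Lambda)\le C/L^2,\qquad m_2(\Lambda_1)\le Cr/(Ld).
\end{equation}

\subsection{Two joint laws}

Let $\ee=\one/\sqrt n$ and $\Pi=I-\ee\ee^\top$. In this appendix, $Y=\Pi A\Pi$. Set $p_1=\rho/4$, and define $p_0$ by
\[
\logit p_0=\logit p_1-D\lambda^2/2+D\lambda/n,
\]
so that $p_0\sim p_1$. Write $\PP_{p_b}$ for the homogeneous random graph with edge probability $p_b$.

For $b\in\{0,1\}$, let $\gamma_b$ be the law of a family $x=(x^s)_{s\in\Lambda_b}$ of independent standard Gaussian vectors in the hyperplane $\ee^\perp\subset\mathbb R^n$. As in the eigenmodel of Hoff~\cite{hoff}, define
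\[
u_{ij}=\sum_{s\in\Lambda_b}s\,x^s_ix^s_j,\qquad\logit P^x_{ij}=\logit p_b+u_{ij}\quad(i\ne j).
\]
Then $\sum_{ij\in G}u_{ij}=\frac12\sum_ss\,(x^s)^\top Yx^s$. So if $\|Y\|\le6\sqrt d$,
\begin{equation}\label{det}
\int e^{\sum_{ij\in G}u_{ij}}\gamma_b(dx)=\prod_{s\in\Lambda_b}\det(I-sY)^{-1/2}=\exp\Big(\sum_{\ell\ge1}\frac{m_\ell(\Lambda_b)}{2\ell}\tr Y^\ell\Big).
\end{equation}
Under the law proportional to the integrand, the $x^s$ are independent and centered Gaussian, with covariances
\[
\Sigma(s)=(I-sY)^{-1}-\ee\ee^\top\preceq2I.
\]
Write $\sigma(s)=\tr\Sigma(s)/n=1+o(1)$.

For a large constant $C_0$, let $\mathcal G$ now be the set of graphs such that:
\begin{enumerate}[label=(G\arabic*)]
\item all degrees are at most $2d$, $\theta^2X_\diamond\le1/L$, and $\|Y\|\le6\sqrt d$;
\item $|\Sigma_{ij}(s)|\le C_0(L|s|+1/n)$ for all $i\ne j$ and $s\in\Lambda$;
\item $\sum_{s\in\Lambda}s^2\sum_i(\Sigma_{ii}(s)-\sigma(s))^2\le na^2$.
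\end{enumerate}
Let $\mathcal X_b$ be the set of $x$ such that:
\begin{enumerate}[label=(X\arabic*)]
\item $|u_{ij}|\le1/2$ for all $i\ne j$;
\item $\|P^x-\bar p\,\one\one^\top\|\le\sqrt d$ for some $\bar p\in[0,\rho]$;
\item if $b=1$, then $\sum_{i\ne j}u_{ij}^2\le n^2r/(d\sqrt L)$.
\end{enumerate}
For large $n$, (X1) implies $P^x\in\mathcal B$. For $x\in\mathcal X_1$ we also have, since $r\ge2$,
\[
r(P^x)\le1+\|P^x-p_1\one\one^\top\|_F^2/d\le1+Cr/\sqrt L\le r.
\]

With $\alpha_k=\ee^\top A^k\ee$, define
\[
\Psi(G)=\frac{D\lambda^2}4(\alpha_1^2-2\alpha_2)+\frac\vartheta6(3\alpha_1\alpha_2-3\alpha_3-\alpha_1^3).
\]
Our two joint laws for $(G,x)$ are
\begin{align*}
\mu_0&\propto1_{\mathcal G}(G)\,\PP_{p_0}(G)\,e^{\sum_{ij\in G}u_{ij}}\,\gamma_0(dx),\\
\mu_1&\propto1_{\mathcal G}(G)\,\PP_{p_1}(G)\,e^{\sum_{ij\in G}u_{ij}}\,e^{\vartheta X_3(G)+\Psi(G)}\,\gamma_1(dx).
\end{align*}

\begin{Lemma}\label{lem:marg}
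The laws of $G$ under $\mu_0$ and $\mu_1$ are within $o(1)$ in total variation.
\end{Lemma}

\begin{proof}
On $\mathcal G$, the terms with $\ell>L$ in~\eqref{det} sum to at most $n^2\sum_{\ell>L}(6/L)^\ell=o(1)$ in modulus. Expanding $\Pi$ gives
\begin{gather*}
\tr Y=-2e(G)/n,\qquad\tr Y^2=2e(G)-2\alpha_2+\alpha_1^2,\\
\tr Y^3=6X_3-3\alpha_3+3\alpha_1\alpha_2-\alpha_1^3.
\end{gather*}
By~\eqref{match}, the ratio of~\eqref{det} for $b=0$ to~\eqref{det} for $b=1$ is therefore
\[
\exp\big\{(D\lambda^2/2-D\lambda/n)e(G)+\vartheta X_3+\Psi+o(1)\big\}.
\]
Our choice of $p_0$ cancels the first term. So the two laws are proportional up to a factor $1+o(1)$, uniformly on $\mathcal G$.
\end{proof}

\subsection{The conditional laws}

\begin{Lemma}[Positions given the graph]\label{lem:xgood}
For $b=0,1$, we have $\mu_b(x\in\mathcal X_b\mid G)=1-o(1)$ uniformly over $G\in\mathcal G$.
\end{Lemma}

\begin{proof}
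All expectations in this proof are conditional on $G$, and $s$ ranges over $\Lambda_b$.

\paragraph{Entries:}
We have $\E u_{ij}=\sum_ss\,\Sigma_{ij}(s)$ and $\sum_s|s|\le C\sqrt n/L$. By (G2) and~\eqref{size}, $|\E u_{ij}|\le C/L$ for $i\ne j$. The summands of $u_{ij}$ are independent, with subexponential norms at most $C|s|$. By Bernstein's inequality, with probability at least $1-n^{-3}$,
\[
|u_{ij}-\E u_{ij}|\le C\big(\sqrt{m_2(\Lambda)L}+aL\big)=o(1).
\]
So (X1) holds whp.

Next, $\|\Sigma(s)-I\|_F\le C|s|\sqrt{nd}+1$, which gives
\begin{equation}\label{means}
\sum_{i\ne j}(\E u_{ij})^2\le Cnd.
\end{equation}
Also $\var u_{ij}\le Cm_2(\Lambda_b)$. For $b=1$ we get $\E\sum_{i\ne j}u_{ij}^2\le Cn^2r/(Ld)$. By Markov's inequality, (X3) holds whp.

\paragraph{Fluctuation of the probability matrix:}
Choose a smooth $g:\mathbb R\to[0,\rho]$ with $|g'|\le C\rho$ and $\logit g(t)=\logit p_b+t$ for $|t|\le1/2$. Let $g(u)$ be the matrix with entries $g(u_{ij})$. Under (X1), it differs from $P^x$ only on the diagonal, and so by at most $\rho$ in norm.

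Let $\Xi$ be the matrix with columns $x^s$. For unit vectors $v,v'$, the variable $v^\top\Xi v'$ is Gaussian with variance at most $2$. A net argument shows that $\Xi$ lies in the convex set $\mathcal K=\{\|\Xi\|\le C\sqrt n\}$ with probability at least $1-e^{-n}$.

Fix a unit vector $v$, and set $F_v(\Xi)=v^\top g(u)v$, so that $|F_v|\le d$. The gradient of $F_v$ in the $i$th row of $\Xi$ has coordinates $2v_i\,s\sum_jg'(u_{ij})v_jx^s_j$. Its norm is at most $C|v_i|\rho a\|\Xi\|$. Hence $F_v$ is $C\rho a\sqrt n$-Lipschitz on $\mathcal K$ for the Frobenius norm.

Extend $F_v$ from $\mathcal K$ with the same Lipschitz constant and the same bound. This changes its mean by at most $2de^{-n}$. As $\Sigma(s)\preceq2I$, Gaussian concentration shows that the extension is within $C\rho an$ of its mean, except with probability $2e^{-3n}$. A union bound over a $1/4$-net of the sphere of size $9^n$ gives
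\begin{equation}\label{fluct}
\|g(u)-\E g(u)\|\le Cad=o(\sqrt d)\quad\text{whp}.
\end{equation}
A similar use of Gaussian concentration for kernel matrices is made in~\cite{louart}.

\paragraph{Mean of the probability matrix:}
Fix $i\ne j$, and let $\Sigma^{ij}(s)$ be the covariance matrix of $(x^s_i,x^s_j)$. Write this pair as $\Sigma^{ij}(s)^{1/2}(z_s,z'_s)$, with independent standard Gaussian variables $z_s,z_s'$. Set $u^*=\sum_ss\,\sigma(s)z_sz'_s$. The number $\bar p=\E g(u^*)$ does not depend on $i,j$.

As $\sigma(s)=1+o(1)$, the difference $x^s_ix^s_j-\sigma(s)z_sz'_s$ is a quadratic form in $(z_s,z'_s)$ with coefficients at most $C\|\Sigma^{ij}(s)-\sigma(s)I\|_F$. Thus
\[
\E(u_{ij}-u^*)^2\le(\E u_{ij})^2+C\sum_ss^2\|\Sigma^{ij}(s)-\sigma(s)I\|_F^2.
\]
By~\eqref{means}, (G3) and $\|\Sigma(s)\|_F^2\le4n$, the sum over $i\ne j$ is at most $C(nd+n^2a^2)$. Therefore
\[
\|\E g(u)-\bar p\,\one\one^\top\|_F\le C\rho(\sqrt{nd}+na)=o(\sqrt d).
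\]
With~\eqref{fluct}, this shows that (X2) holds whp.
\end{proof}

\begin{Lemma}[The graph given the positions]\label{lem:ggood}
If $C_0$ is large enough, then uniformly over $x\in\mathcal X_b$, we have $G\in\mathcal G$ whp under both $\PP_{P^x}$ and $\widetilde\QQ_{P^x,\theta}$.
\end{Lemma}

\begin{proof}
The degree bound was noted above. The bound on $X_\diamond$ follows from~\eqref{contain} and Markov's inequality.

In the planted model, condition on the planted triangles, and assume that at most $\log n$ of them meet any vertex. In both models the edges are then independent, with variances at most $\rho$. Set $\bar Y=A-\bar p\,\one\one^\top$, with $\bar p$ from (X2). Then $\|\E\bar Y\|\le2\sqrt d$, and the rows of $\E\bar Y$ have squared norm at most $3L$. By the norm bound of Appendix~\ref{app:test}, the event $\mathcal E=\{\|\bar Y\|\le6\sqrt d\}$ holds whp. Since $Y=\Pi\bar Y\Pi$, this proves (G1).

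Work on $\mathcal E$, and fix $s\in\Lambda$. Set $\Gamma=(I-s\bar Y)^{-1}$, so that $\|\Gamma-I\|\le C/L$. Let $y_i$ be the $i$th column of $\bar Y$ without its $i$th entry. Let $\Gamma^{(i)}$ be the analogue of $\Gamma$ for $\bar Y$ without row and column $i$. Off $\mathcal E$ we keep this definition, except that $\Gamma^{(i)}=0$ if that minor has norm above $6\sqrt d$. Then $\Gamma^{(i)}$ is independent of $y_i$ and has norm at most $2$. On $\mathcal E$, Schur's formulas give
\begin{gather}
\Gamma_{ji}=s\,\Gamma_{ii}(\Gamma^{(i)}y_i)_j,\qquad\Gamma_{jj}-\Gamma^{(i)}_{jj}=\Gamma_{ij}^2/\Gamma_{ii}\qquad(j\ne i),\label{schur1}\\
1/\Gamma_{ii}=1+s\bar p-s^2y_i^\top\Gamma^{(i)}y_i,\qquad\Sigma(s)=\Gamma-\frac{\Gamma\ee\ee^\top\Gamma}{\ee^\top\Gamma\ee}.\label{schur2}
\end{gather}
The last identity holds because both sides vanish on $\ee$ and invert the compression of $I-s\bar Y$ to $\ee^\perp$.

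\paragraph{Off-diagonal entries:}
For a fixed vector $v$ of norm at most $2$, Bernstein's inequality gives $|v^\top y_i|\le CL$ with probability at least $1-n^{-5}$. Apply this to the rows of $\Gamma^{(i)}$ and to $n^{-1/2}\Gamma^{(i)}\one$, for all $i$ and $s$. By~\eqref{schur1}, whp
\[
|\Gamma_{ij}|\le CL|s|\quad(i\ne j),\qquad|(\Gamma\ee)_i|\le C(n^{-1/2}+L|s|).
\]
As $L^2a\le1$, the last identity in~\eqref{schur2} then gives
\begin{equation}\label{project}
|\Sigma_{ij}(s)-\Gamma_{ij}|\le C(|s|+1/n)\qquad\text{for all }i,j.
\end{equation}
This proves (G2).

\paragraph{Diagonal entries:}
Write $y_i=\xi+m$, where $m=\E y_i$, and condition on $\Gamma^{(i)}$. The form $\xi^\top\Gamma^{(i)}\xi$ has mean $\sum_{j\ne i}\var(A_{ij})\Gamma^{(i)}_{jj}$ and variance at most $C(d+n\rho^2)$. Also $|m^\top\Gamma^{(i)}m|\le6L$ and $\E(m^\top\Gamma^{(i)}\xi)^2\le C\rho L$.

In the expression for the mean, replacing $\var(A_{ij})$ by $P^x_{ij}$ costs at most $C(n\rho^2+\rho L)$. On $\mathcal E$, replacing $\Gamma^{(i)}_{jj}$ by $\Gamma_{jj}$ costs at most $C\rho$, by~\eqref{schur1}. By (X2), the vector $(\sum_jP^x_{ij}\Gamma_{jj})_i$ is within $2\sqrt{nd}$ of $\bar p(\tr\Gamma)\one$ in Euclidean norm. Altogether,
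\[
\E\Big[1_{\mathcal E}\sum_i\big(y_i^\top\Gamma^{(i)}y_i-\bar p\tr\Gamma\big)^2\Big]\le Cnd.
\]
On $\mathcal E$ we have $\Gamma_{ii}\in[1/2,2]$. By~\eqref{schur2}, the sum of the squared deviations of the $\Gamma_{ii}$ from their average thus has expectation at most $Cs^4nd\le Cna^2$ on $\mathcal E$. On the event where~\eqref{project} also holds, the same bound applies to $\sum_i(\Sigma_{ii}(s)-\sigma(s))^2$. Multiply by $s^2$ and sum over $\Lambda$. Since $m_2(\Lambda)\to0$, Markov's inequality gives (G3) whp.
\end{proof}

\subsection{Conclusion}

Under $\mu_0$, the law of $G$ given $x$ is $\PP_{P^x}$ conditioned on $\mathcal G$. By Lemmas~\ref{lem:xgood}, \ref{lem:ggood} and~\ref{lem:mix}, the law of $G$ is within $o(1)$ of a mixture of laws $\PP_P$ with $P\in\mathcal B$.

Under $\mu_1$, the law of $G$ given $x$ is proportional to $1_{\mathcal G}\PP_{P^x}e^{\vartheta X_3+\Psi}$. We verify~\eqref{expmom} for $x\in\mathcal X_1$. Among graphs of maximum degree at most $2d$, changing one edge changes $\alpha_k$ by at most $Cd^{k-1}/n$ for $k\le3$. Any two such graphs can be connected through their intersection. So on these graphs $\Psi$ is Lipschitz for the Hamming distance, with constant
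\[
\delta=C(d/L^2+\theta d^2)/n.
\]
Extend it to a function $\widetilde\Psi$ on all graphs with the same constant.

Each Bernoulli variable of the planted model changes $\widetilde\Psi$ by at most $3\delta$, and the success probabilities sum to at most $Cnd$. Reveal the variables one at a time. A variable with success probability $p$ gives a martingale increment of modulus at most $3\delta$ and conditional variance at most $9\delta^2p$. Hence
\[
0\le\log\E e^{2(\widetilde\Psi-\E\widetilde\Psi)}\le C\delta^2nd\le C\Big(\frac{d^3}{nL^4}+\frac{\theta^2d^5}n\Big)\to0.
\]
By Lemmas~\ref{lem:ggood} and~\ref{lem:tilt}, the law of $G$ given $x$ is within $o(1)$ of $\QQ_{P^x,\theta}$, uniformly over $x\in\mathcal X_1$. By Lemmas~\ref{lem:xgood} and~\ref{lem:mix}, the law of $G$ under $\mu_1$ is within $o(1)$ of a mixture of laws $\QQ_{P,\theta}$ with $P\in\mathcal B(r)$. Lemma~\ref{lem:marg} completes the proof.\qed

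\end{document}
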